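\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Intermittency, row by row]{Intermittency of isotropic geometric Brownian motion on $\mathbf{SL}(n)$, row by row}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kuzgun, Otto and Wagner studied the solution of $dF=F_\tau\circ dB$, $F_0=\id$, where $B$ is the isotropic Brownian motion on $\mathfrak{sl}(n)$, $n\ge2$, with $\E B_\tau B_\tau=0$ and $\E B_\tau^*B_\tau=\tau\,\id$. They proved two-sided bounds on $\E|F_\tau|^{2p}$ for integers $p\ge1$, and a non-tightness estimate for $|F_\tau|^2/\E|F_\tau|^2$ at large times.

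\smallskip

We give a short, self-contained proof of both results. It yields the moment bounds, with the same constants, for all real $p\ge1$, and the non-tightness estimate, with an explicit constant, for all $\tau>0$.

\smallskip

The proof starts from a classical consequence of isotropy: the squared length of each row of $F$ is exactly a scalar geometric Brownian motion. Each result then follows from a pointwise inequality for a sum of $n$ positive numbers.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
Fix $n\ge2$ and let $\{F_\tau\}_{\tau\ge0}$ be the solution of the linear Stratonovich equation
\begin{align}\label{F}
dF=F_\tau\circ dB,\qquad F_0=\id.
\end{align}
Throughout, $B$ is a centered Brownian motion in the space $\mathfrak{sl}(n)$ of real trace-free $n\times n$ matrices such that
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} $OBO^{-1}$ has the law of $B$ for every orthogonal matrix $O$,
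\item\label{B2} $\E B_\tau B_\tau=0$,
\item\label{B3} $\E B_\tau^*B_\tau=\tau\,\id$.
\end{enumerate}
Jacobi's formula gives $d\det F=\det F_\tau\circ d\tr B=0$, so $F$ stays in $\mathbf{SL}(n)$. We write $|F|^2:=\tr F^*F$. The purpose of this note is to give a simpler proof of the two main results of Kuzgun, Otto and Wagner \cite{KOW26}. The first is \cite[Proposition 1]{KOW26}, where $p$ is required to be an integer.

\begin{proposition}[Intermittency]\label{prop:moments}
For all real $p\ge1$ and all $\tau\ge0$,
\begin{align*}
n\exp\Big(\big(p+\tfrac{2p(p-1)}{n+2}\big)\tau\Big)
\le\E|F_\tau|^{2p}\le
n^p\exp\Big(\big(p+\tfrac{2p(p-1)}{n+2}\big)\tau\Big).
\end{align*}
In particular, $\E|F_\tau|^2=ne^\tau$.
\end{proposition}

\noindent
Equation \eqref{F} arose in the work of Morfe, Otto and Wagner \cite{MOW25} on diffusion in a divergence-free Gaussian drift of critical scaling. They show that, at small P\'eclet number and after a change of time, $F$ approximates the derivative of the expected particle position with respect to the starting point. The approximation holds in mean square. For this application one therefore wants to see intermittency in the second moment alone, which is what \cite[Proposition 2]{KOW26} provides. It is stated there for large $\tau$ and with an unspecified constant.

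\begin{proposition}[Non-tightness]\label{prop:tight}
For all $\tau>0$,
\begin{align}\label{tight}
\E|F_\tau|^2I\Big(\tfrac1n|F_\tau|^2\le\tfrac1e\big(\E\tfrac1n|F_\tau|^2\big)^{\frac{n+4}{n+2}}\Big)
\le\Big(\frac12+\frac{C(n)}{\sqrt\tau}\Big)\E|F_\tau|^2,
\end{align}
where $I$ denotes the indicator and $C(n):=\sqrt{\frac{n+2}{8\pi}}\,\max\{\ln n-1,0\}$.
\end{proposition}

\begin{remark}\label{rem:sharp}
A few more lines give a matching lower bound. Let $\Phi$ be the standard normal distribution function. For all $\tau>0$ and $z\in\R$,
\begin{align}\label{sharp}
0\le\Phi(z)-\frac{\E|F_\tau|^2I\Big(\ln|F_\tau|^2\le\frac{n+4}{n+2}\tau+z\sqrt{\frac{4\tau}{n+2}}\Big)}{\E|F_\tau|^2}
\le n^2\sqrt{\frac{n+2}{8\pi\tau}}.
\end{align}
Letting $\tau\uparrow\infty$, we see that in \eqref{tight} the constant $\frac12$ cannot be lowered and the exponent $\frac{n+4}{n+2}$ cannot be raised. For $n=2$ and $z=0$, the first inequality in \eqref{sharp} gives \cite[Lemma 4]{MOW25} with $\frac12$ in place of $\frac14$.
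\end{remark}

\noindent
The earlier proofs follow the evolution of $|F|^2=\tr G$, where $G=F^*F$. For $n=2$ this is an autonomous diffusion \cite{MOW25}. For $n>2$ it is not, because its quadratic variation involves $\tr G^2$. In \cite{KOW26}, the moment bounds are derived from the It\^o equations for $\tr G^p$ and $(\tr G)^p$, which rest on a classification of invariant bilinear forms. For non-tightness, the authors solve a linear system for $\E\tr G^2$ and $\E(\tr G)^2$, use it to control the error in an approximate backward Kolmogorov equation, and conclude with heat kernel estimates. None of these steps is needed below. We follow the rows of $F$, whose lengths satisfy a closed equation in every dimension.

\medskip\noindent
That isotropy closes the equation for the length of a single vector is an old idea. For products of random matrices it appears in Cohen and Newman \cite{CN84}. In continuous time it underlies the work of Le~Jan \cite{LJ85}, Baxendale and Harris \cite{BH86} and Newman \cite{N86}; see also Gamba \cite{G03}. Lemma~\ref{lem:row} below is an instance of this classical fact, and we prove it in full. Comparing a matrix norm with the lengths of rows or columns is also standard, and upper moment bounds with a quadratic rate are used for isotropic flows in \cite[Section 4]{BSW11}.

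\medskip\noindent
More recently, Armstrong and Zahedi \cite[Section 1.3]{AZ26} explained the same growth rate in a passive scalar problem by a second-order expansion for a single vector, based on the analogue of Lemma~\ref{lem:var}. For the rate of Brownian motion on $\mathbf{SL}(n)$ they cite \cite{MOW25,KOW26} and a third paper, their reference [AI2], which we have not seen and which may overlap with this note. What we add to the works cited here is the observation that the law of one row suffices for both propositions, with the constants of \cite{KOW26} in the first and with no approximate evolution in the second.

\section{Strategy of Proof}

\noindent
Let $e_1,\dots,e_n$ be the standard basis of $\R^n$. We split the Frobenius norm into rows:
\begin{align}\label{rows}
|F_\tau|^2=\sum_{i=1}^nR_{i,\tau},\qquad R_{i,\tau}:=|F_\tau^*e_i|^2.
\end{align}
The evolution of $R_i$ depends on the covariance of $B$ only through the following two quantities.

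\begin{lemma}\label{lem:var}
For every $y\in\R^n$,
\begin{align}\label{var}
\E|B_1^*y|^2=|y|^2\qquad\text{and}\qquad\E(y\cdot B_1y)^2=\frac{|y|^4}{n+2}.
\end{align}
\end{lemma}

\noindent
Neither depends on the direction of $y$, and this is why the equation for $R_i$ closes.

\begin{lemma}\label{lem:row}
For each $i$ there is a standard one-dimensional Brownian motion $w$, depending on $i$, such that
\begin{align}\label{gbm}
R_{i,\tau}=\exp\Big(\frac{n}{n+2}\,\tau+\frac{2}{\sqrt{n+2}}\,w_\tau\Big).
\end{align}
Consequently, for $\tau>0$, $p\in\R$ and measurable $f\ge0$,
\begin{align}
\E R_{i,\tau}^p&=\exp\Big(\big(p+\tfrac{2p(p-1)}{n+2}\big)\tau\Big),\label{rowmoment}\\
\E R_{i,\tau}f(\ln R_{i,\tau})&=e^\tau\int_\R f(\sigma)\rho_\tau(\sigma)\,d\sigma,\label{tilt}
\end{align}
where $\rho_\tau$ is the normal density with mean $\frac{n+4}{n+2}\tau$ and variance $\frac{4\tau}{n+2}$.
\end{lemma}

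\noindent
We never need the joint law of the rows. Indeed, by \eqref{rows} and $R_{i,\tau}\ge0$, the following inequalities hold pointwise for $p\ge1$ and $L>0$:
\begin{gather}
\sum_{i=1}^nR_{i,\tau}^p\le|F_\tau|^{2p}\le n^{p-1}\sum_{i=1}^nR_{i,\tau}^p,\label{power}\\
|F_\tau|^2I(|F_\tau|^2\le L)\le\sum_{i=1}^nR_{i,\tau}I(R_{i,\tau}\le L).\label{cut}
\end{gather}
The upper bound in \eqref{power} is Jensen's inequality, and the other two bounds follow from $R_{i,\tau}\le|F_\tau|^2$. Taking expectations in \eqref{power} will give Proposition~\ref{prop:moments}, and taking expectations in \eqref{cut} will give Proposition~\ref{prop:tight}.

\medskip\noindent
Besides It\^o's formula, the only result from stochastic analysis that we use is L\'evy's characterization \cite[Theorem IV.3.6]{RY99}: a continuous local martingale that starts at $0$ and has quadratic variation $\tau$ is a standard Brownian motion.

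\section{Proofs}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
By \ref{B1}, both expectations in \eqref{var} are unchanged when $y$ is replaced by $Oy$ with $O$ orthogonal. By homogeneity, they equal $c|y|^2$ and $\kappa|y|^4$ for some constants $c$ and $\kappa$. Summing the first over $y=e_1,\dots,e_n$ and using \ref{B3} gives $cn=\E\tr B_1^*B_1=n$.

To find $\kappa$, let $g$ be a standard Gaussian vector in $\R^n$, independent of $B$. Since $\E g_ig_jg_kg_l=\delta_{ij}\delta_{kl}+\delta_{il}\delta_{jk}+\delta_{ik}\delta_{jl}$, every deterministic matrix $A$ satisfies
\begin{align*}
\E(g\cdot Ag)^2=(\tr A)^2+\tr AA+\tr A^*A.
\end{align*}
The choice $A=\id$ gives $\E|g|^4=n(n+2)$. We now compute $\E(g\cdot B_1g)^2$ by conditioning once on $g$ and once on $B_1$:
\begin{align*}
\kappa\,n(n+2)=\E(g\cdot B_1g)^2=\E(\tr B_1)^2+\E\tr B_1B_1+\E\tr B_1^*B_1=0+0+n.
\end{align*}
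The last step uses $\tr B_1=0$, \ref{B2} and \ref{B3}. Hence $\kappa=\frac1{n+2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:row}]
The entries of $B$ have covariations $d[B^{jk},B^{lm}]=\E B_1^{jk}B_1^{lm}\,d\tau$. The It\^o correction in \eqref{F} is therefore $\frac12F_\tau\,\E[B_1B_1]\,d\tau$, which vanishes by \ref{B2}. So $Y_\tau:=F_\tau^*e_i$ solves the It\^o equation $dY=dB^*\,Y_\tau$. Since $\det F_\tau=1$, the vector $Y_\tau$ never vanishes, and we may define
\begin{align*}
\theta_\tau:=\frac{Y_\tau}{|Y_\tau|},\qquad
w_\tau:=\sqrt{n+2}\int_0^\tau\theta_s\cdot dB_s\,\theta_s.
\end{align*}
By the second identity in \eqref{var}, the martingale $w$ has quadratic variation $\tau$, so it is a standard Brownian motion. By It\^o's formula and the first identity in \eqref{var},
\begin{align*}
dR_i=d|Y|^2=2\,Y_\tau\cdot dB\,Y_\tau+|Y_\tau|^2d\tau
=R_{i,\tau}\Big(\frac{2}{\sqrt{n+2}}\,dw+d\tau\Big).
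\end{align*}
Thus $d\ln R_i=\frac2{\sqrt{n+2}}dw+(1-\frac2{n+2})d\tau$. As $R_{i,0}=1$, this is \eqref{gbm}.

In particular, $\ln R_{i,\tau}$ is normal with mean $m=\frac{n\tau}{n+2}$ and variance $v=\frac{4\tau}{n+2}$. Hence $\E R_{i,\tau}^p=e^{pm+p^2v/2}$, which is \eqref{rowmoment}. Finally, \eqref{tilt} follows from
\begin{align*}
e^\sigma e^{-\frac{(\sigma-m)^2}{2v}}=e^{m+\frac v2}\,e^{-\frac{(\sigma-m-v)^2}{2v}},
\end{align*}
because $m+\frac v2=\tau$ and $m+v=\frac{n+4}{n+2}\tau$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:moments}}
For $\tau=0$ we have $|F_0|^{2p}=n^p$. For $\tau>0$, take expectations in \eqref{power} and apply \eqref{rowmoment} to each of the $n$ terms. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}
Take expectations in \eqref{cut} and apply \eqref{tilt}. Since $\E|F_\tau|^2=ne^\tau$, we obtain for every $L>0$
\begin{align}\label{upper}
\frac{\E|F_\tau|^2I(|F_\tau|^2\le L)}{\E|F_\tau|^2}\le\int_{-\infty}^{\ln L}\rho_\tau(\sigma)\,d\sigma.
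\end{align}
The event in \eqref{tight} corresponds to $\ln L=\frac{n+4}{n+2}\tau+\ln n-1$. The density $\rho_\tau$ has mass $\frac12$ to the left of its mean $\frac{n+4}{n+2}\tau$, and
\begin{align}\label{sup}
\sup\rho_\tau=\sqrt{\frac{n+2}{8\pi\tau}}.
\end{align}
So the right-hand side of \eqref{upper} is at most $\frac12+\max\{\ln n-1,0\}\sup\rho_\tau=\frac12+\frac{C(n)}{\sqrt\tau}$. \qed

\subsection{Proof of Remark~\ref{rem:sharp}}
Choose $\ln L=\frac{n+4}{n+2}\tau+z\sqrt{\frac{4\tau}{n+2}}$. The right-hand side of \eqref{upper} is then $\Phi(z)$, which gives the first inequality in \eqref{sharp}.

For the second, let $D$ be the right-hand side of \eqref{cut} minus its left-hand side, so that the middle term in \eqref{sharp} equals $\E D/(ne^\tau)$. We always have $D\le nL$, and $D=0$ when $|F_\tau|^2\le L$. If $|F_\tau|^2>L$, then some $R_{i,\tau}$ exceeds $\ell:=L/n$. Therefore
\begin{align*}
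\E D\le n^2\sum_{i=1}^n\ell\,\mathbb P(R_{i,\tau}>\ell).
\end{align*}
By \eqref{tilt} with $f(\sigma)=\ell e^{-\sigma}I(\sigma>\ln\ell)$,
\begin{align*}
\ell\,\mathbb P(R_{i,\tau}>\ell)=e^\tau\int_{\ln\ell}^\infty\ell e^{-\sigma}\rho_\tau(\sigma)\,d\sigma\le e^\tau\sup\rho_\tau.
\end{align*}
Hence $\E D/(ne^\tau)\le n^2\sup\rho_\tau$, and \eqref{sup} completes the proof. \qed

\end{document}
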